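# Memorization and Non-Convergence in Conditional Diffusion Models with Smoothness Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional diffusion model is trained on pairs $(x^n,y^n)$ and then asked to sample $x\in\mathbb R^d$ given a new observation $y$. The empirical score matching loss does not determine the score at such a $y$. Baptista, Dasgupta, Kovachki, Oberai and Stuart therefore proposed penalizing the roughness of the score in $y$. We establish the limits of this proposal for quadratic penalties that vanish on the polynomials of degree less than $k$, with a weight bounded away from zero. For $k=1$, the reverse SDE returns a training point almost surely, at every observation. For every $k$, the possible outputs form a finite set, so the total variation error is one, and the Wasserstein error from $N$ samples is at least of order $N^{-1/d}$. For $k\ge2$, the sampler may have no output at all. We construct an open set of six-point data sets on which the reverse ODE and SDE almost surely have no limit as the noise vanishes. For i.i.d. data in any dimension $d\ge2$, including linear Gaussian inverse problems, the probability that the reverse SDE has no limit stays bounded away from zero as $N\to\infty$. The mechanism is a game of rock–paper–scissors among three data points.

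## 1 Introduction

### 1.1 Context

In a Bayesian inverse problem one wants to sample a parameter $x\in\mathbb R^d$ given an observation $y\in\mathbb R^m$. Often the joint law $p_0$ is known only through $N$ draws $(x^n,y^n)$. A conditional diffusion model [12] fits a score $\mathsf s(x,y,t)$ to these draws and integrates a reverse ODE or SDE down to time $t=0$.

Baptista et al. [1] analyzed the exact minimizer of the empirical loss. They proved that every limit point of the reverse ODE is a training point or lies on a Voronoi boundary of the data [1, Theorem 4.3]. In the conditional setting they identified a second defect: the loss does not involve the score unless $y$ is one of the $y^n$. As a remedy they proposed adding, for each $(x,t)$, a penalty on the roughness of $y\mapsto\mathsf s(x,y,t)$ [1, Section 7].

We ask how far such a penalty can improve on their result. It does define the score at every observation. But it does not produce a sampler with a density, and it can destroy the convergence of the trajectories.

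### 1.2 Contributions and Overview

A penalty has *order* $k$ if it vanishes exactly on the polynomials of degree less than $k$. For example, $\int|f'|^2$ has order one and the cubic spline penalty $\int|f''|^2$ has order two. Our contributions are the following.

1. **Order one memorizes.** At every observation the reverse SDE converges to a training point almost surely. So does the reverse ODE if the penalty weight tends to infinity as $t\to0^+$. An example shows that this condition cannot be dropped.
2. **No order gives a density.** The possible outputs form a finite set, and the Wasserstein error is at least $cN^{-1/d}$, even after tuning on the data. For $d\ge2$ the output remains singular when the weight tends to zero, however fast.
3. **Higher orders need not converge.** On an open set of six-point data sets, the sampler almost surely has no limit. On large random data sets, a non-vanishing fraction of the SDE trajectories has no limit.

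Section 2 gives the penalized score in closed form. Sections 3, 4 and 5 contain the three contributions in turn, and Section 6 discusses their scope. Supporting proofs are collected in the appendix.

### 1.3 Literature Review

The late-time behavior of the unregularized model is now well understood. Every ODE trajectory converges, and almost every one converges to a training point; see Wan et al. [14], Biccari et al. [2] and the work of Liu and Zuazua cited in [2]. The paper [14] also treats denoisers whose error vanishes with the noise. Liao [9] proves almost sure memorization for the reverse SDE when the denoiser error vanishes in a weighted mean, and shows that a persistent error can displace the limit. Our penalties change the denoiser by an amount that need not vanish. We know of no earlier example in which the exact minimizer of a score matching loss gives a sampler without a limit.

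For conditional models, the closest work is that of Dasgupta et al. [3]. They expand the velocity in a fixed basis of functions of $y$, without a penalty. An interpolatory basis gives collapse to one point, and a basis of indicators gives selective memorization. Adding noise to the observations only reweights the training points [15]. Kim and Lee [8] study conditional random feature models.

We borrow two ideas from other fields. The first is that a penalized regression is a determinantal average of interpolants; Theorem 2.3 is a weighted form of a result of Fanuel, Schreurs and Suykens [4, Corollary 4.2]. The second is the cycling of best responses in games [11, 5]. The Lyapunov function used for Lemma 5.5 is the classical one for rock–paper–scissors [6].

## 2 Penalized Conditional Score Matching

Subsection 2.1 defines the loss and Subsection 2.2 identifies its minimizer. Subsection 2.3 records the facts about the reverse process that are used throughout.

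### 2.1 The Loss

We use the standard framework for smoothing splines [13]. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree less than $k$, where $k\ge1$, and let $r=\dim\mathcal P$.

**Assumption 2.1.** The space $(\mathcal H,\|\cdot\|)$ is a reproducing kernel Hilbert space on $\mathbb R^m$ that contains $\mathcal P$. Its kernel $K$ is continuous and strictly positive definite, and $K(y,y)$ grows at most polynomially. The penalty is $R(f)=\operatorname{dist}_{\mathcal H}(f,\mathcal P)^2$, summed over components when $f\in\mathcal H^d$.

This covers $R(f)=\sum_{j=k}^J\int|\nabla^jf|^2$ for $J\ge k$ and $2J>m$. It also covers Gaussian and Matérn kernel norms with an unpenalized polynomial part. Since $1\in\mathcal H$, the function $K(y,y)$ is bounded below by a positive constant.

Throughout, $N\ge2$, the $x^n$ are distinct, and the $y^n$ are distinct. A set $S$ of indices is *unisolvent* if no nonzero element of $\mathcal P$ vanishes at all $y^n$ with $n\in S$. We assume that $\{1,\dots,N\}$ is unisolvent. Every unisolvent set contains a unisolvent subset with exactly $r$ elements. For such a subset $S$, splitting $f$ along $\mathcal P\oplus\mathcal P^\perp$ gives

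$$\|f\|^2\le C\Big(R(f)+\sum_{n\in S}|f(y^n)|^2\Big),\tag{2.1}$$

with $C$ locally bounded in the nodes.

The forward process is variance exploding: $p(\cdot,t|x^n)=\mathcal N(x^n,\sigma^2(t)I_d)$, where $\sigma^2$ is $C^1$, strictly increasing and zero at $t=0$. We weight the penalty in the same way as the Tikhonov term of [1, Subsection 5.1]. With a positive time weighting $\lambda$, the loss is

$$\int_0^T\frac{\lambda(t)}N\sum_{n=1}^N\mathbb E_{x\sim p(\cdot,t|x^n)}\Big[\big|\mathsf s(x,y^n,t)-\nabla_x\log p(x,t|x^n)\big|^2+\gamma(t)R\big(\mathsf s(x,\cdot,t)\big)\Big]dt.\tag{2.2}$$

**Assumption 2.2.** The weight $\gamma$ is continuous on $(0,T]$ and $\gamma\ge\gamma_0>0$.

Both assumptions are in force from now on, except that Theorem 4.2 drops the lower bound on $\gamma$.

### 2.2 The Minimizer

Define the Gaussian weights

$$\widetilde w_n=\exp\Big(-\frac{|x-x^n|^2}{2\sigma^2}\Big),\qquad w_n=\frac{\widetilde w_n}{\sum_l\widetilde w_l}.$$

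Write $\mathsf s(x,\cdot,t)=(f-x)/\sigma^2$. Constants are not penalized, so the integrand of (2.2) at $(x,t)$ is a positive multiple of

$$\sum_n w_n|f(y^n)-x^n|^2+\gamma R(f).\tag{2.3}$$

The *denoiser* $D(x,\cdot,t)$ is the minimizer of (2.3) over $\mathcal H^d$. The score $(D-x)/\sigma^2$ then minimizes (2.2) for every $\lambda$.

For unisolvent $S$, let $z_S\in\mathcal H^d$ be the function of least penalty with $z_S(y^n)=x^n$ for all $n\in S$. By (2.1), both $D$ and $z_S$ exist and are unique. Interpolation is linear and reproduces $\mathcal P$, so

$$z_S(y)=\sum_{n\in S}b_nx^n,\qquad\text{where }\sum_{n\in S}b_n\phi(y^n)=\phi(y)\text{ for all }\phi\in\mathcal P.\tag{2.4}$$

The coefficients $b_n$ do not depend on the $x^n$. If $|S|=r$, then $z_S$ is the polynomial interpolant.

**Theorem 2.3.** There are constants $c_S>0$, depending only on $R$ and the $y^n$, such that for every $\gamma>0$

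$$D(x,y,t)=\sum_{S\text{ unisolvent}}\pi_S\,z_S(y),\qquad\pi_S\propto c_S\prod_{n\in S}\frac{w_n}{\gamma},\qquad\sum_S\pi_S=1.\tag{2.5}$$

If $k=1$, the constants $c_{\{n\}}$ are all equal.

### 2.3 The Reverse Process

Fix $y$, put $\tau=-\log\sigma(t)$, and write $D(x,\tau)$ for the denoiser at $y$. The reverse processes of [1, Subsection 2.3] become

$$dX=\nu\big(D(X,\tau)-X\big)d\tau+dM,\qquad dM=\sqrt{2\alpha}\,\sigma\,dW,\qquad\sigma=e^{-\tau},\quad\nu=1+\alpha.\tag{2.6}$$

Here $W$ is a Brownian motion. The case $\alpha=0$ is the reverse ODE, and each $\alpha>0$ gives a reverse SDE. The process starts at $\tau_0=-\log\sigma(T)$ from a centered isotropic Gaussian. The generated sample is $\lim_{\tau\to\infty}X(\tau)$, if this limit exists. The variance preserving process reduces to (2.6) on dividing $x$ and $\sigma$ by its mean factor, which tends to one. Our results therefore cover it as well.

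By (2.5), $D$ is bounded and smooth in $x$, with $|\nabla D|\le C\sigma^{-2}$. Hence (2.6) has a unique global solution, and for $\alpha=0$ its flow consists of diffeomorphisms. For $\tau\ge\tau_1$,

$$X(\tau)=e^{-\nu(\tau-\tau_1)}X(\tau_1)+\nu\int_{\tau_1}^\tau e^{-\nu(\tau-u)}D(X(u),u)\,du+Z(\tau),\tag{2.7}$$

where $Z(\tau)=\int_{\tau_1}^\tau e^{-\nu(\tau-u)}dM(u)$. Integration by parts gives

$$|Z(\tau)|\le2\sup_{\tau_1\le u\le\tau}|M(u)-M(\tau_1)|.\tag{2.8}$$

Let $g_n(x)=|x-x^n|^2-\min_l|x-x^l|^2$, so that

$$N^{-1}e^{-g_n/2\sigma^2}\le w_n\le e^{-g_n/2\sigma^2}.\tag{2.9}$$

We call $S$ *active* at $x$ if it minimizes $\sum_{n\in S}g_n(x)$ among the unisolvent sets.

**Lemma 2.4.** If $S$ is not active at $x^\star$, then $\pi_S+|\nabla_x\pi_S|\le Ce^{-c/\sigma^2}$ on a neighborhood of $x^\star$, for some $C,c>0$.

**Lemma 2.5.** The following hold almost surely.

(a) If $\mathcal K$ is convex and $\operatorname{dist}(D(X(\tau),\tau),\mathcal K)\to0$, then $\operatorname{dist}(X(\tau),\mathcal K)\to0$. In particular, $X$ eventually stays in a fixed ball.

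(b) If $X(\tau)\to x^\star$, then $\int_\tau^{\tau+1}D(X(u),u)\,du\to x^\star$. Consequently $x^\star\in\operatorname{conv}\{z_S(y):S\text{ active at }x^\star\}$.

(c) If $\alpha=0$, then $\operatorname{div}D(X(\tau),\tau)$ does not tend to $+\infty$.

For $\alpha=0$, parts (a) and (b) hold for every trajectory.

## 3 Order One: Memorization

Subsection 3.1 states the memorization theorem, Subsection 3.2 discusses its hypotheses, and Subsection 3.3 proves it.

### 3.1 Set-Up and Main Theorem

Let $k=1$. The active sets at $x$ are then the nonempty sets of data points nearest to $x$. Let $\mathcal E$ be the set of points that lie in the affine hull of their nearest data points. Two such points with the same nearest data differ by a vector that is both parallel and orthogonal to that hull, so $\mathcal E$ is finite. It consists of the data and of finitely many points on Voronoi boundaries. It depends on neither $y$ nor the penalty.

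**Theorem 3.1.** Let $k=1$ and let $y\in\mathbb R^m$ be arbitrary.

(i) If $\alpha>0$, then $X$ converges to a training point almost surely.

(ii) If $\alpha=0$, every trajectory converges to a point of $\mathcal E$. When the limit is a training point, the distance to it is $O(\sigma)$.

(iii) If $\alpha=0$ and $\gamma(t)\to\infty$ as $t\to0^+$, the limit is a training point almost surely.

Part (iii) includes the scaling $\gamma=c/\sigma^2$ used for Tikhonov regularization in [1].

### 3.2 Discussion of the Main Theorem

It was conjectured in [1] that limits on Voronoi boundaries have probability zero. This is true without a penalty [2]. The following example shows that it can fail with a constant weight, so (iii) needs a hypothesis on $\gamma$.

**Example 3.2.** Let $d=m=2$, $\alpha=0$, $\gamma=1/3$ and

$$x^1=(1,0),\qquad x^2=(-1,0),\qquad x^3=(12/13,\,5/13).$$

These points have equal norm, so $w_n\propto\exp\langle\xi,x^n\rangle$ with $\xi=x/\sigma^2$. Thus $D=F(\xi)$ for a fixed map $F$, and (2.6) reads $\xi'=\xi+\sigma^{-2}F(\xi)$.

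Take first $K(y,y')=1+\langle y,y'\rangle$, and let $G$ be the Gram matrix of the $y^n$. The normal equations for (2.3) give $F=\sum b_nx^n$, where, with a multiplier $\mu$,

$$\big(G+\gamma\operatorname{diag}(w)^{-1}\big)b+\mu\mathbf 1=(\langle y^n,y\rangle)_n,\qquad\textstyle\sum_nb_n=1.$$

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, let $v=(5,1,-6)$, and set $Q=(vv^\top+\varepsilon P)/100$ for small $\varepsilon>0$. The eigenvalues of $Q$ on $\mathbf 1^\perp$ lie in $(0,1)$. We may therefore choose the $y^n$ with $G\mathbf 1=0$ and $G+I=Q^{-1}$ on $\mathbf 1^\perp$. The vector $(\langle y^n,y\rangle)_n$ then ranges over $\mathbf 1^\perp$, so we may choose $y$ such that $b=(\frac12,\frac12,0)$ at $\xi=0$. This gives $F(0)=0$.

Differentiating the normal equations gives $\nabla F(0)=A_1QA_2^\top$, where for $c\perp\mathbf 1$

$$A_1c=(c_1-c_2)x^1+c_3x^3,\qquad A_2c=\sum_nc_nb_n\big(x^n-\tfrac13x^3\big)=\tfrac12(c_1-c_2)x^1+\tfrac16c_3x^3.$$

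These maps are isomorphisms with the same orientation, so $\det\nabla F(0)>0$. Since $\langle A_1v,A_2v\rangle=-10/13$, the trace is negative for small $\varepsilon$. Hence $F$ has a linearly stable zero.

Such a zero persists when a small multiple of a Gaussian kernel is added to $K$, and Assumption 2.1 then holds. A small Lyapunov ellipse around the zero is forward invariant for $\xi$ once $\sigma$ is small. So a nonempty open set of trajectories $X=\sigma^2\xi$ converges to the origin, which is a Voronoi vertex.

### 3.3 Analysis

If $x^n$ is nearest to $x$, then $w_n\ge1/N$, and (2.5) gives $\pi_S\le C(1-w_n)$ for $S\ne\{n\}$. Since $z_{\{n\}}\equiv x^n$,

$$|D(x,\tau)-x^n|\le C(1-w_n).\tag{3.1}$$

Let $\operatorname{gap}(x)$ be the second smallest of the numbers $g_l(x)$, and let $\delta=\min_{l\ne n}|x^l-x^n|^2$. The proof rests on Lemma 3.3 below, which says that a gap of order $\sigma^2$ suffices to capture a trajectory.

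*Proof of Theorem 3.1.* (i) Suppose that $X(\tau)=x$ lies in the ball of Lemma 2.5(a). Let $x^n$ be nearest to $x$ and put $\varepsilon=e^{-2\tau}$. By (2.7),

$$X(\tau+\varepsilon)=x+\varepsilon\zeta+O(\varepsilon),$$

where $\zeta$ is a centered Gaussian, independent of the past, with covariance $(2\alpha+o(1))I_d$. For any fixed $\Lambda$, the event $|\zeta-\Lambda(x^n-x)|\le1$ has probability bounded below, uniformly in $x$ and in large $\tau$.

For $l\ne n$, the affine function $|\cdot-x^l|^2-|\cdot-x^n|^2$ is nonnegative at $x$ and at least $\delta$ at $x^n$. On the event above it is therefore at least $(\Lambda\delta-C)\varepsilon$ at $X(\tau+\varepsilon)$, with $C$ independent of $\Lambda$. For large $\Lambda$, Lemma 3.3 applies.

Almost surely, then, the conditional probability of convergence to a training point, given the path up to time $\tau$, is bounded below for all large $\tau$. Lévy's zero–one law proves (i).

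(ii) We pass to limits of time shifts, as in [2]. Let $\varphi(x)=\frac12\min_n|x-x^n|^2$. The trajectory is bounded and Lipschitz. So for any $\tau_i\to\infty$, a subsequence of $X(\tau_i+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $\xi$.

Fix a time $u\in(0,1)$ at which $\xi$ and $\varphi\circ\xi$ are differentiable. Let $I$ index the data nearest to $\xi(u)$. By Lemma 2.4 and (2.4), the distance from $D$ to $\operatorname{aff}\{x^n:n\in I\}$ tends to zero uniformly near $\xi(u)$. Averaging (2.6) over $[\tau_i+u,\tau_i+u+h]$, and letting $i\to\infty$ and then $h\to0$, gives

$$\xi(u)+\xi'(u)\in\operatorname{aff}\{x^n:n\in I\}.$$

For $n\in I$, the function $\frac12|\xi-x^n|^2-\varphi(\xi)$ has a minimum at $u$. Hence $(\varphi\circ\xi)'=\langle\xi-x^n,\xi'\rangle$ there. Taking an affine combination over $n\in I$ yields $(\varphi\circ\xi)'=-|\xi'|^2$. It follows that

$$\text{if }\varphi(\xi(u))\ge\varphi(\xi(0))\text{ for some }u>0,\text{ then }\xi\text{ is constant on }[0,u]\text{ and }\xi(0)\in\mathcal E.\tag{3.2}$$

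Suppose that $\varphi(X)$ does not converge. Then it makes infinitely many upcrossings of an interval $[a,b]$ with $a\notin\varphi(\mathcal E)$. Let $\tau_i$ be the last time at level $a$ in the $i$th upcrossing. Reaching $b$ takes at least a fixed time, so (3.2) gives $a\in\varphi(\mathcal E)$, a contradiction.

Thus $\varphi(X)$ converges, and by (3.2) every limit point of $X$ lies in $\mathcal E$. The limit set is connected and $\mathcal E$ is finite, so $X$ converges. The rate follows from Lemma 3.3.

(iii) Multiply the unnormalized weights in (2.5) by $\gamma$. This exhibits $D$ as a smooth function of $(w,1/\gamma)$ on the product of the simplex and $[0,1/\gamma_0]$. At $1/\gamma=0$ it equals $\sum w_nx^n$. Since $|\nabla w|\le C\sigma^{-2}$,

$$\operatorname{div}D=\sigma^{-2}\Big(\sum_{n<l}w_nw_l|x^n-x^l|^2+O(1/\gamma)\Big).$$

By Lemma 3.3, a trajectory that does not converge to a training point has $\operatorname{gap}(X)<\theta_1\sigma^2$ at all large times. Two of its weights are then bounded below, so $\operatorname{div}D\to\infty$. By Lemma 2.5(c), this has probability zero. ∎

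**Lemma 3.3.** There are $\theta_1$ and $\tau^*$ with the following property. If $\tau_1\ge\tau^*$ and $\operatorname{gap}(X(\tau_1))\ge\theta_1e^{-2\tau_1}$, then, with conditional probability at least $\frac12$, $X$ converges to the data point nearest to $X(\tau_1)$. If $\alpha=0$, it does so surely and at rate $O(\sigma)$.

## 4 Any Order: Lower Bounds

For $k\ge2$ the interpolants $z_S(y)$ are typically not training points, so the sampler can produce new points. This section shows that it produces too few of them. The data are i.i.d. from a density $p_0$, and $N\ge r$.

Let $I(x)$ index the $r$ data points nearest to $x$, together with any that are tied with the $r$th. Define

$$\mathcal E(y)=\Big\{x:\ x=\sum_{n\in I(x)}b_nx^n\text{ for some }b\text{ with }\sum_{n\in I(x)}b_n\phi(y^n)=\phi(y)\text{ for all }\phi\in\mathcal P\Big\}.$$

This set depends on the penalty only through its order.

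**Theorem 4.1.** (i) For almost every data set, the following holds for every $y$, every penalty of order $k$, every $\gamma$ and every $\alpha\ge0$. The set $\mathcal E(y)$ is finite and, almost surely, $X$ either has no limit or converges to a point of $\mathcal E(y)$.

(ii) Suppose that on some ball the $x$-marginal of $p_0$ lies between two positive constants and $p_0(\cdot|y)$ is bounded below by a positive constant. Then there is $c>0$ such that, for all large $N$,

$$\mathbb E\,\inf_\mu W_1\big(\mu,p_0(\cdot|y)\big)\ge cN^{-1/d},$$

where the infimum is over all probability measures on $\mathcal E(y)$.

The law of the output, conditioned on its existence, is therefore at total variation distance one from the posterior. The Wasserstein bound survives any tuning of $R$, $\gamma$, $\alpha$ and $T$ on the data. It applies to Gaussian $p_0$, for which fitting the mean and covariance achieves the rate $N^{-1/2}$.

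*Proof.* (i) Almost surely, every set of $r$ indices is unisolvent and no $d+2$ of the $x^n$ lie on a sphere. An active set at $x$ is then contained in $I(x)$. Indeed, an index outside $I(x)$ could be deleted if $|S|>r$, or exchanged if $|S|=r$, with a strict decrease in $\sum_Sg_n$. By Lemma 2.5(b) and (2.4), any limit lies in $\mathcal E(y)$.

Split $I(x)$ into the set $I_=$ of indices at the largest distance and the remainder $I_<$. Then $|I_<|\le r-1$ and $|I_=|\le d+1$. We show that each pair $(I_<,I_=)$ arises from at most one point of $\mathcal E(y)$.

Fix $l_0\in I_=$. The difference of two such points is $\sum c_nx^n$, where $c$ is supported on $I_<\cup I_=$ and

$$\sum_nc_n\phi(y^n)=0\quad(\phi\in\mathcal P),\qquad\Big\langle\sum_nc_nx^n,\ x^l-x^{l_0}\Big\rangle=0\quad(l\in I_=).\tag{4.1}$$

This linear system does not involve $y$, and its coefficients are polynomials in the $x^n$. Evaluate them at the configuration in which $x^n=0$ on $I_<\cup\{l_0\}$ and the other points of $I_=$ are orthonormal. The second group of equations then forces $c$ to be supported on $I_<\cup\{l_0\}$. This set has at most $r$ elements, so the first group forces $c=0$. Hence some maximal minor of (4.1) is a nonzero polynomial, and almost surely $c=0$ is the only solution.

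(ii) Put $h=N^{-1/d}$. Choose at least $cN$ disjoint balls $B(a_i,h)$ in the concentric ball of half the radius. We can fix $\Lambda$, and then $n_0$, so that for each $i$ the following event has probability at least $\frac12$: the ball $B(a_i,\Lambda h)$ contains at least $r$ data points, and $B(a_i,(\Lambda+2)h)$ contains at most $n_0$.

On this event, $I(x)$ is a subset of these at most $n_0$ indices for every $x\in B(a_i,h)$. By the proof of (i), $B(a_i,h)$ contains at most $3^{n_0}$ points of $\mathcal E(y)$. Comparing volumes, $\operatorname{dist}(\cdot,\mathcal E(y))\ge c'h$ on at least half of $B(a_i,h/2)$. Now sum over $i$ and use

$$W_1\big(\mu,p_0(\cdot|y)\big)\ge\int\operatorname{dist}(x,\mathcal E(y))\,p_0(x|y)\,dx.\qquad∎$$

One might hope to offset the collapse of the weights $w_n$ by letting $\gamma$ decay exponentially in $\sigma^{-2}$, or oscillate. This does not produce a density either.

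**Theorem 4.2.** Let $d\ge2$. Fix the penalty, $y$, $\alpha\ge0$ and any continuous $\gamma:(0,T]\to(0,\infty)$. For almost every data set there is a Lebesgue null set that almost surely contains the limit of $X$ whenever this limit exists.

## 5 Higher Order: Non-Convergence

Subsection 5.1 states the results and Subsection 5.2 describes their mechanism. Subsections 5.3 and 5.4 treat the six-point example and random data, respectively.

### 5.1 Main Theorems

**Theorem 5.1.** Let $d=m=3$ and $N=6$. There is a nonempty open set of configurations $\big((x^n,y^n)_{n\le6},\,y\big)$ with the following property. For every penalty of order two, every $\gamma$, every $T$ and every $\alpha\ge0$, the process $X$ almost surely has no limit.

The next result shows that such behavior arises in random data and is not removed by collecting more of it.

**Theorem 5.2.** Let $d\ge2$, $m\ge1$ and $k\ge2$. Let $p_0$ be a positive $C^1$ density such that $\sup_x(p_0+|\nabla_xp_0|)(x,y)$ decays faster than every power of $|y|$. Fix the penalty, $\gamma_0$, the initial law and time, $y$ and $\alpha>0$. Then

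$$\liminf_{N\to\infty}\ \mathbb P(X\text{ has no limit})>0,$$

where the probability is over both the i.i.d. data and the sampler.

Every nondegenerate Gaussian $p_0$ is covered. In that case the true score is affine in $y$. The penalty vanishes on it, so the failure is not a bias of the population loss.

Finally, the late-time dynamics can imitate any continuous vector field on any ball.

**Proposition 5.3.** Let $V:\mathbb R^q\to\mathbb R^q$ be continuous with $u+V(u)$ bounded, and let $\varepsilon\in(0,1)$. Let $d=m=q+1$ and $\alpha=0$, and fix a penalty of order two. There are a data set and an observation such that the first $q$ coordinates $u$ of every trajectory satisfy $|u'-V(u)|\le\varepsilon$ for all large $\tau$.

### 5.2 Discussion of the Main Theorems

At small noise, the denoiser is close to the polynomial interpolant through the $r$ nearest data points. Suppose that $r-1$ of these are fixed and three others compete for the last place. The winner determines the point toward which $X$ moves. We arrange that this motion always favors the next competitor.

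**Definition 5.4.** Let $k\ge2$. A *cycle* consists of a set $A$ of $r-1$ indices, called *anchors*, and three further indices, labelled $1,2,3$ modulo $3$. We require that each $S_j=A\cup\{j\}$ be unisolvent and that the points $z_j=z_{S_j}(y)$ satisfy

$$|z_j-x^{j+1}|<|z_j-x^j|<|z_j-x^{j-1}|,\qquad j=1,2,3,\tag{5.1}$$

$$\mathcal Q(c):=\Big\langle\sum_{j=1}^3c_jx^j,\ \sum_{j=1}^3c_jz_j\Big\rangle>0\qquad\text{whenever }c\ne0\text{ and }\textstyle\sum_jc_j=0.\tag{5.2}$$

The *domain* $O$ of the cycle is the open set of points that are strictly nearer to every anchor than to each of $x^1,x^2,x^3$, and strictly nearer to each of these three than to all remaining data. We write $\Delta=\operatorname{conv}\{z_1,z_2,z_3\}$.

Condition (5.1) is the ordering of rock–paper–scissors, and it excludes every resting point except a three-way tie. Condition (5.2) makes the tie repelling. Since $|S_j|=r$, both conditions depend on the penalty only through $k$, and both are open in the data and in $y$.

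**Lemma 5.5.** For every $\alpha\ge0$, the probability that $X$ converges to a point in the domain of a cycle is zero.

### 5.3 Analysis: Six Points

We place the $x^n$ at the vertices of a tall triangular prism and the $y^n$ at those of Schönhardt's twisted prism [10].

*Proof of Theorem 5.1.* Here $r=4$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and let $\omega=e^{2\pi i/3}$. For $j=1,2,3$, set

$$x^j=(\omega^j,H),\qquad y^j=(e^{-i\pi/6}\omega^j,1),\qquad x^{3+j}=y^{3+j}=(\omega^j,0).$$

Take $y=(0,\frac14)$ and $A=\{4,5,6\}$. No edge of the upper triangle of observations is parallel to an edge of the lower one. So no four observations are coplanar, and every set of four indices is unisolvent.

The affine interpolant on $S_j$ is $(\eta,h)\mapsto\big(\eta+h(1-e^{-i\pi/6})\omega^j,\ hH\big)$. Therefore

$$z_j=\big(a\,e^{5\pi i/12}\omega^j,\ H/4\big),\qquad a=\tfrac12\sin(\pi/12).$$

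In the horizontal plane, $z_j$ makes angles of $45^\circ$, $75^\circ$ and $165^\circ$ with $x^{j+1}$, $x^j$ and $x^{j-1}$, respectively. This gives (5.1). Also $\mathcal Q(c)=a\cos(75^\circ)\,|\sum c_j\omega^j|^2$, which gives (5.2).

Let $\mathcal K=\operatorname{conv}\{z_S(y):|S|=4\}$. The height of $x^n$ is $H$ times the height of $y^n$, and affine interpolation preserves this relation. So $\mathcal K$ lies at height $H/4$, while its horizontal projection does not depend on $H$. For large $H$, all of $\mathcal K$ is strictly nearer to the lower three points than to the upper three. That is, $\mathcal K\subset O$.

All these properties are open. Intersect the resulting open set with the open dense set on which no five of the $x^n$ lie on a common sphere or plane. At most four of the $g_n$ then vanish at any point, so every active set has exactly four elements. By Lemma 2.5(b), any limit of $X$ lies in $\mathcal K\subset O$. By Lemma 5.5, this has probability zero. ∎

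### 5.4 Analysis: Random Data

We first need a cycle for every $d\ge2$, $m\ge1$ and $k\ge2$.

**Lemma 5.6.** For every $y$ there is a configuration of $r+2$ pairs that forms a cycle with $\Delta\subset O$.

This property is open, and it is invariant under translation and dilation of the $x^n$. We may therefore fix closed balls $U_n\subset\mathbb R^d$ and disjoint closed balls $Y_n\subset\mathbb R^m$, for $n\le r+2$, and constants $\rho,c_0>0$, as follows. Every configuration with $(x^n,y^n)\in U_n\times Y_n$ is a cycle, and:

- $\operatorname{dist}(0,\Delta)\le\rho$;
- the $x^n$ and the set $\Delta^+=\{x:\operatorname{dist}(x,\Delta)\le3\rho\}$ lie in the unit ball;
- $|x-x^a|^2+c_0\le|x-x^j|^2$ for all $x\in\Delta^+$, $a\in A$ and $j\le3$.

Put $h=N^{-1/d}$. For $b\in\mathbb R^d$, consider the rescaled points $\hat x^n=(x^n-b)/h$. We say that the data have a *trap at* $b$ if two conditions hold. First, exactly $r+2$ of the $\hat x^n$ lie in $B(0,4)$, and each of the boxes $U_1\times Y_1,\dots,U_{r+2}\times Y_{r+2}$ contains one rescaled pair. Second,

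$$\sum_nK(y^n,y^n)\,e^{-|\hat x^n|^2}\le C_0.\tag{5.3}$$

Let $|b|\le1$. A single draw falls in a given box with probability at least $c/N$, and in the ball with probability at most $C/N$. So for large $N$ the first condition has probability at least some $2p_1>0$. The sum in (5.3) has bounded mean. We fix $C_0$ so large that a trap at $b$ has probability at least $p_1$.

*Proof of Theorem 5.2.* Take $\varepsilon$ as in Lemma 5.7 below and define $\tau_N$ by $e^{-\tau_N}=\varepsilon h$. By (2.8) and Brownian scaling we may decrease $\varepsilon$, independently of $N$, so that the process $Z$ started at $\tau_N$ satisfies $\sup|Z|\le\rho h$ with probability at least $\frac12$.

Let $\mathcal G$ be the event that the data have a trap at $X(\tau_N)$. Suppose that both $\mathcal G$ and the bound on $Z$ hold. By (2.7), Lemma 5.7 and convexity, the rescaled trajectory is within $2\rho$ of $\Delta$ for as long as it remains in $\Delta^+$. So it never leaves $\Delta^+$, which is a compact subset of the domain of the cycle. Lemma 5.5 gives

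$$\mathbb P(X\text{ has no limit})\ge\tfrac12\,\mathbb P(\mathcal G).$$

The point $X(\tau_N)$ depends on the data, so we bound $\mathbb P(\mathcal G)$ by a change of measure. Let $\mathbb Q$ be the joint law of the data and the path when the drift in (2.6) is removed. Under $\mathbb Q$, the path is independent of the data, and $X(\tau_N)$ is a centered Gaussian with bounded variance. Hence $\mathbb Q(\mathcal G)\ge p_2>0$ for all large $N$.

For fixed data the drift has linear growth. Girsanov's theorem [7, Section 3.5] therefore gives $d\mathbb P/d\mathbb Q=\exp(\Gamma-\frac12\langle\Gamma\rangle)$ up to time $\tau_N$. Here $\Gamma$ is a stochastic integral with quadratic variation

$$\langle\Gamma\rangle=\frac{\nu^2}{2\alpha}\int_{\tau_0}^{\tau_N}\sigma^{-2}\,|D(X,\tau)-X|^2\,d\tau.\tag{5.4}$$

By Lemma 5.8, $\langle\Gamma\rangle$ is bounded in $\mathbb Q$-probability. So is $\Gamma$, because $\mathbb Q(|\Gamma|>u,\ \langle\Gamma\rangle\le v)\le v/u^2$. Thus for some $c>0$ and all large $N$, the density exceeds $c$ outside an event of $\mathbb Q$-probability at most $p_2/2$. It follows that $\mathbb P(\mathcal G)\ge cp_2/2$. ∎

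**Lemma 5.7.** There is $\varepsilon>0$, independent of $N$, with the following property. If the data have a trap at $b$ and $\sigma\le\varepsilon h$, then in the rescaled coordinates $\operatorname{dist}(D,\Delta)\le\rho$ throughout $\Delta^+$.

**Lemma 5.8.** For every fixed $\varepsilon>0$, the integral (5.4) is bounded in $\mathbb Q$-probability as $N\to\infty$.

## 6 Discussion and Future Work

A roughness penalty in $y$ extends the empirical score to unseen observations, but it leaves intact the weight collapse that drives memorization in [1]. As the noise vanishes, the null space of the penalty governs the sampler. If that space contains only constants, the memorization theorem of [1] extends to every observation. If it contains the linear functions, the drift need not be close to a gradient, and convergence itself can fail.

Like those of [1], our results concern exact minimizers and samplers run to $t=0$. They do not cover early stopping, penalties that couple different values of $x$, or penalties that charge for constants. They suggest that smoothing in $y$ has to be combined with a device of this kind.

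Three questions remain. The constant in Theorem 5.2 is not explicit and may be small. Its proof uses the noise in the SDE, and we do not know the corresponding statement for the ODE. We have also not determined what happens to that theorem when $\gamma_0\to0$ as $N\to\infty$, a regime in which the lower bounds of Section 4 still hold.

## A Proofs of Supporting Results

### A.1 The Minimizer and the Reverse Process

*Proof of Theorem 2.3.* The problem separates over coordinates. Let $\chi\in\mathbb R^N$ list one coordinate of the $x^n$. The least penalty of a function with values $v\in\mathbb R^N$ at the $y^n$ is a quadratic form $v^\top Lv$. The symmetric matrix $L$ is positive semidefinite, and its kernel consists of the value vectors of $\mathcal P$. The minimizer of (2.3) is the least-penalty interpolant of the solution of

$$u_nv_n+(Lv)_n=u_n\chi_n\quad(1\le n\le N),\qquad u_n=w_n/\gamma.\tag{A.1}$$

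For any set $S$, consider the system

$$v_n=\chi_n\quad(n\in S),\qquad(Lv)_n=0\quad(n\notin S).\tag{A.2}$$

It is consistent, since it characterizes the minimizers of $v^\top Lv$ on an affine subspace. Its determinant is the principal minor $c_S=\det L_{S^c}$, which is positive exactly when $S$ is unisolvent. In that case the solution $v^S$ is the value vector of $z_S$, and the numerators in Cramer's rule are $c_Sv^S$. Otherwise the system is singular and consistent, so all these numerators vanish.

Each row of the augmented matrix of (A.1) is $u_n$ times a row of the first type in (A.2), plus a row of the second type. Expand the determinants in Cramer's rule for (A.1) by multilinearity in the rows. This gives $v=\sum_S\pi_Sv^S$, and (2.5) follows by linearity of interpolation.

If $k=1$, the kernel of $L$ is spanned by $\mathbf 1$. The adjugate of $L$ is then a multiple of $\mathbf 1\mathbf 1^\top$, so the $c_{\{n\}}$ are equal. ∎

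*Proof of Lemma 2.4.* Since $g_n\ge0$, some active set $S_0$ has exactly $r$ elements. By (2.5) and (2.9),

$$\pi_S\le\frac{\pi_S}{\pi_{S_0}}\le C\gamma_0^{\,r-|S|}\exp\Big(-\frac{\sum_Sg_n-\sum_{S_0}g_n}{2\sigma^2}\Big).$$

The numerator in the exponent is continuous and is positive at $x^\star$. Finally, $|\nabla\log\pi_S|\le C\sigma^{-2}$. ∎

*Proof of Lemma 2.5.* The martingale $M$ is bounded in $L^2$, so it converges almost surely. Part (a) follows from (2.7) and (2.8) on letting $\tau\to\infty$ and then $\tau_1\to\infty$. For (b), integrate (2.6) over $[\tau,\tau+1]$ and apply Lemma 2.4.

For (c), fix an integer $i\ge\tau_0$. Consider the positions at time $i$ of those trajectories which, for all $\tau\ge i$, lie in the ball of (a) and satisfy $\operatorname{div}D\ge d+1$. By Liouville's formula, the flow multiplies the volume of this set by at least $e^{\tau-i}$ while keeping it in the ball. The set is therefore null, and so is its preimage at time $\tau_0$. Now take the union over $i$. ∎

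### A.2 Memorization and Lower Bounds

*Proof of Lemma 3.3.* Let $x^n$ be nearest to $X(\tau_1)$. For $l\ne n$, the function $\ell_l(x)=|x-x^l|^2-|x-x^n|^2$ is affine, and $\ell_l(x^n)\ge\delta$. Let $\Lambda$ bound the Lipschitz constants of these functions. By (3.1), there is $\theta_0>0$ such that

$$\min_l\ell_l(x)\ge\theta_0\sigma^2\quad\Longrightarrow\quad\min_l\ell_l(D(x,\tau))\ge\delta/2.$$

Put $\varepsilon=e^{-2\tau_1}$ and $u=\tau-\tau_1$. We can write $M(\tau)-M(\tau_1)=\varepsilon\widetilde W\big(\alpha(1-e^{-2u})/\varepsilon\big)$, with a Brownian motion $\widetilde W$ independent of the past. Choose $\kappa>0$ with $16\kappa\alpha\Lambda\le\delta$. Since $\widetilde W(v)/v\to0$, there is $\kappa_1$ such that, with probability at least $\frac12$, we have $|\widetilde W(v)|\le\kappa_1+\kappa v$ for all $v$. On this event (2.8) gives

$$|Z|\le2\kappa_1\varepsilon+4\kappa\alpha(1-e^{-\nu u}).$$

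For $\alpha=0$ this bound holds surely.

Set $\theta_1=\theta_0+1+2\Lambda\kappa_1$, and choose $\tau^*$ so that $\theta_1\varepsilon\le\delta/4$. As long as $\min_l\ell_l(X)\ge\theta_0\varepsilon$, formula (2.7) yields

$$\ell_l(X(\tau))\ge e^{-\nu u}\theta_1\varepsilon+(1-e^{-\nu u})\frac\delta4-2\Lambda\kappa_1\varepsilon\ge(\theta_0+1)\varepsilon.$$

By continuity, the condition never fails. Hence $|D-x^n|\le C\exp(-\theta_0\varepsilon/2\sigma^2)$, and $X\to x^n$ by Lemma 2.5(a). The function $e^\tau|D-x^n|$ is integrable, so for $\alpha=0$ formula (2.7) gives $|X-x^n|=O(e^{-\tau})$. ∎

*Proof of Theorem 4.2.* Fix observations $y^n$ of which every $r$ are unisolvent. Put $a(\tau)=2\sigma^2\log^+(1/\gamma)$, and let $\mu_i$ be the law of $a(\tau)$ for $\tau$ uniform on $[i,i+1]$. Along a subsequence, $\mu_i$ converges weakly to a probability measure $\mu$ on $[0,\infty]$. Neither the subsequence nor $\mu$ depends on the data.

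Call $x^\star$ *regular* if the numbers $g_n(x^\star)$ are distinct and none of the positive ones is an atom of $\mu$. For $a\in[0,\infty]$, let $S(a)$ consist of the $\max\big(r,\#\{n:g_n(x^\star)<a\}\big)$ data points nearest to $x^\star$.

When $\gamma\le1$, formulas (2.5) and (2.9) show that, up to bounded factors,

$$\pi_S\propto\exp\Big(-\frac1{2\sigma^2}\sum_{n\in S}\big(g_n(x)-a(\tau)\big)\Big).$$

Suppose that $x^\star$ is regular and that $a(\tau)$ stays a fixed distance from the positive $g_n(x^\star)$. For $x$ near $x^\star$, the set $S(a(\tau))$ then minimizes the sum in the exponent over $|S|\ge r$, with a margin bounded below. Hence $\pi_{S(a(\tau))}\to1$ uniformly along such times. When $\gamma>1$, we have $a(\tau)=0$, and the same conclusion follows from Lemma 2.4.

The first assertion of Lemma 2.5(b) does not use the lower bound on $\gamma$. If $X$ converges to a regular point $x^\star$, that assertion and the portmanteau theorem give $x^\star=\int z_{S(a)}(y)\,\mu(da)$. By (2.4),

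$$\sum_nb_n(x^n-x^\star)=0,\qquad\sum_nb_n=1,\tag{A.3}$$

where $b$ depends on $x^\star$ and the $x^n$ only through the distances $|x^n-x^\star|$.

Now fix $x^\star$ and write each $x^n$ in polar coordinates about it. For almost all radii, the radii are positive and $x^\star$ is regular. Given the radii, $b$ is fixed and some $b_n$ is nonzero. Equation (A.3) then determines the direction of $x^n-x^\star$ from the other directions, which is a null event because $d\ge2$. By Fubini's theorem, for almost every data set, the points that are irregular or satisfy (A.3) form a null set. ∎

### A.3 Cycles

*Proof of Lemma 5.5.* **There is at most one possible limit.** On $O$, every index outside $A$ has $g_n>0$. So the active sets are those $S_j$ for which $x^j$ is nearest among $x^1,x^2,x^3$. By Lemma 2.5(b), a limit $x^\star\in O$ has the form $\sum q_j^\star z_j$, where the probability vector $q^\star$ is supported on such $j$.

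Suppose that $q^\star_{j-1}=0$. By (5.1), the affine function $|x-x^j|^2-|x-x^{j+1}|^2$ is positive at $z_j$ and at $z_{j+1}$. It is therefore positive at $x^\star$, so $q_j^\star=0$. Repeating the argument gives $q^\star=0$, which is impossible.

Hence all $q_j^\star$ are positive, and $x^\star$ is equidistant from $x^1,x^2,x^3$. The difference $c$ of two such vectors $q^\star$ satisfies $\mathcal Q(c)=0$. By (5.2), $q^\star$ and $x^\star$ are unique.

**Local form of the drift.** Put $\xi=(x-x^\star)/\sigma^2$ and $q_j=\pi_{S_j}/\sum_i\pi_{S_i}$. By equidistance, $q_j\propto c_{S_j}\exp\langle\xi,x^j\rangle$. By Lemma 2.4, the difference $D-\sum q_jz_j$ tends to zero in $C^1$ near $x^\star$. Along a path converging to $x^\star$,

$$D-X=\sum_j(q_j-q_j^\star)z_j+o(1).$$

Define $\Psi(\xi)=-\sum_jq_j^\star\log q_j$. Then

$$\nabla\Psi=\sum_j(q_j-q_j^\star)x^j,\qquad\operatorname{tr}\nabla^2\Psi=v(q):=\sum_{i<j}q_iq_j|x^i-x^j|^2.$$

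In particular, $\Psi$ is Lipschitz. The function $F(x,\tau)=\sigma^2\Psi(\xi)$ thus satisfies $|F|+|\partial_\tau F|\le C(|x-x^\star|+\sigma^2)$, and $F\to0$ along a path converging to $x^\star$.

**The case $\alpha>0$.** Along such a path, Itô's formula gives

$$dF=\big[\nu\,\mathcal Q(q-q^\star)+\alpha\,v(q)+o(1)\big]d\tau+\langle\nabla\Psi,dM\rangle.$$

The martingale term is bounded in $L^2$ and converges almost surely. The continuous function $\nu\mathcal Q(q-q^\star)+\alpha v(q)$ is positive on the closed simplex, by (5.2) and because $v(q^\star)>0$. Hence $F\to\infty$, a contradiction.

**The case $\alpha=0$.** Along such a path,

$$\frac{d\Psi}{d\tau}=\sigma^{-2}\big(\mathcal Q(q-q^\star)+o(1)\big).$$

Let $\Psi_1=1-\sum q_j^\star\log q_j^\star$. Where $\Psi\ge\Psi_1$, the vector $q$ is bounded away from $q^\star$, so $\mathcal Q(q-q^\star)\ge2c>0$. If $\Psi\ge\Psi_1$ at a sufficiently late time, then $d\Psi/d\tau\ge c\sigma^{-2}$ from that time on. This gives $\liminf F\ge c/2$, which is impossible.

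So eventually $\Psi<\Psi_1$, and all the $q_j$ are bounded below. By (5.2),

$$\operatorname{div}D=\sigma^{-2}\sum_{i<j}q_iq_j\langle x^i-x^j,\ z_i-z_j\rangle+o(1)\longrightarrow\infty.$$

By Lemma 2.5(c), this has probability zero. ∎

*Proof of Lemma 5.6.* Work in a coordinate plane of $\mathbb R^d$. Put all the anchors at $\varepsilon a$, where $a=(23,0)$ and $\varepsilon>0$ is small. Let

$$x^1=(-4,3),\qquad x^2=(0,5),\qquad x^3=(4,3),\qquad(\beta_1,\beta_2,\beta_3)=(9,9,-6).$$

To choose the observations, take $r$ unisolvent nodes and fix one of them, $\eta$. Since $\mathcal P$ contains a nonzero affine function vanishing at $\eta$, the Lagrange polynomial $\psi$ of some other node has $\nabla\psi(\eta)\ne0$. Discard that node and assign the remaining ones to the anchors.

The polynomial $\psi$ takes all values near zero. For a small $\kappa>0$, choose $y^j$ with $\psi(y^j)=\kappa/\beta_j$, and $y'$ with $\psi(y')=\varepsilon\kappa$. The space $\mathcal P$ is translation invariant, so we may assume that $y'=y$. Each $S_j$ is unisolvent, and

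$$z_j=\varepsilon a+\frac{\psi(y)}{\psi(y^j)}(x^j-\varepsilon a)=\varepsilon\zeta_j+O(\varepsilon^2),$$

where $\zeta_1=(-13,27)$, $\zeta_2=(23,45)$ and $\zeta_3=(-1,-18)$. We compute

$$\big(\langle x^i,\zeta_j\rangle\big)_{i,j}=\begin{pmatrix}133&43&-50\\135&225&-90\\29&227&-58\end{pmatrix}.$$

In column $j$, the entries in rows $j+1$, $j$ and $j-1$ are strictly decreasing. The $x^j$ have equal norm, so (5.1) holds for small $\varepsilon$. For $c=(u,v,-u-v)$,

$$\varepsilon^{-1}\mathcal Q(c)\to96u^2-54uv+30v^2,$$

which is positive definite, so (5.2) holds too. Both $\Delta$ and the anchors lie within $O(\varepsilon)$ of the origin, so $\Delta\subset O$. A small perturbation makes all the points distinct. ∎

*Proof of Proposition 5.3.* Let $G(u)=u+V(u)$, and let $\mathcal B$ be a closed ball containing the unit neighborhood of the range of $G$. Choose a finite net $\{u_j\}\subset\mathcal B$ so fine that $|G(u)-G(u_j)|\le\varepsilon/3$ whenever $u_j$ is nearest to $u\in\mathcal B$. Choose $\zeta_j$ within $\varepsilon/3$ of $G(u_j)$ so that the points $u_j-4\zeta_j$ are distinct.

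The data consist of the pairs $x^j=(u_j,H)$, $y^j=(u_j-4\zeta_j,1)$, together with a set $A$ of $q+1$ affinely independent points $x^a=y^a\in\mathbb R^q\times\{0\}$. Take $y=(0,\frac14)$. Then $z_{A\cup\{j\}}(y)=(\zeta_j,H/4)$.

Let $\mathcal K$ be the convex hull of all the $z_S(y)$. By (2.4) it lies at height $H/4$, and its horizontal projection does not depend on $H$. For large $H$, the active sets at a point $(u,H/4)\in\mathcal K$ are therefore the sets $A\cup\{j\}$ with $u_j$ nearest to $u$.

By Lemma 2.5(a), every limit point of a trajectory lies in $\mathcal K$. By Lemma 2.4 and compactness, the horizontal part of $D$ approaches $\operatorname{conv}\{\zeta_j\}\subset\mathcal B$, and hence so does $u$. Along any sequence of times $\tau_i\to\infty$ with $u(\tau_i)\to u^\star$, Lemma 2.4 now places the horizontal part of $D$ within $2\varepsilon/3+o(1)$ of $G(u^\star)$. The claim follows from (2.6). ∎

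### A.4 Random Data

Both remaining proofs use one identity. For $f_0\in\mathcal P^d$, let $f=D(x,\cdot,t)-f_0$. Testing the first-order condition for (2.3) against $f$ gives

$$\mathcal A:=\sum_nw_n|f(y^n)|^2+\gamma R(f)=\sum_nw_n\big\langle x^n-f_0(y^n),\ f(y^n)\big\rangle.\tag{A.4}$$

*Proof of Lemma 5.7.* Problem (2.3) is equivariant under translation of $(x,x^n)$ and joint dilation of $(x,x^n,\sigma)$, so we work in rescaled units. The letter $\theta$ denotes quantities that tend to zero with $\sigma$, uniformly in $N$, in the data having a trap, and in $x\in\Delta^+$.

Let $\bar w=w_1+w_2+w_3$. Each anchor satisfies $w_a\ge e^{c_0/2\sigma^2}w_j$ for $j\le3$. Hence $\bar w\le\theta w_a$ and $\bar w\le\theta\gamma$.

Let $f_0\in\mathcal P^d$ minimize $\sum_{j\le3}w_j|f_0(y^j)-x^j|^2$ among the polynomials that interpolate the anchors. If $\psi$ spans the polynomials vanishing at the anchors, then $f_0$ is the average of the $z_{S_j}$ with weights proportional to $w_j\psi(y^j)^2$. Thus $f_0(y)\in\Delta$ and $\|f_0\|\le C$.

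We bound the right side of (A.4), to which the anchors contribute nothing. Let $\phi\in\mathcal P^d$ vanish at the anchors and agree with $f$ at $y^1$. By the optimality of $f_0$, the sum over $j\le3$ is unchanged when $f$ is replaced by $f-\phi$. By (2.1), that sum is at most

$$C\bar w\,\|f-\phi\|\le C\bar w\Big(R(f)+\sum_{a\in A}|f(y^a)|^2\Big)^{1/2}\le\theta\sqrt{\bar w\mathcal A}.$$

Every other point has $|x^l|\ge4$, so $|x-x^l|^2-|x-x^j|^2\ge|x^l|^2/4$ for $j\le3$. Therefore

$$w_l\,|x^l-f_0(y^l)|^2\le C\bar w\,K(y^l,y^l)\,|x^l|^2e^{-|x^l|^2/8\sigma^2}.$$

By (5.3), these terms sum to at most $\theta\bar w$. By the Cauchy–Schwarz inequality, the other points also contribute at most $\theta\sqrt{\bar w\mathcal A}$.

It follows that $\mathcal A\le\theta\bar w$. Applying (2.1) to the anchors and the heaviest of the three competitors gives $\|f\|^2\le C\mathcal A/\bar w\le\theta$. Hence $|D-f_0(y)|\le\rho$ for small $\sigma$. ∎

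*Proof of Lemma 5.8.* Fix $\eta>0$. Choose $\Lambda_0$ so that the event $\Omega=\{\sup_\tau|X|\le\Lambda_0\}$ has $\mathbb Q$-probability at least $1-\eta$. Let $\sigma_i=e^{-\tau_0-i}$. Cover $X([\tau_0+i,\tau_0+i+1])$ by the cubes of a fixed grid of diameter $\sigma_i$ that it meets. By Brownian scaling, the expected number of these cubes is bounded independently of $i$.

Condition on a path in $\Omega$. For each cube and each $j\in S_1$, count the data with $y^n\in Y_j$ and with $x^n$ within $\Lambda\sigma_i$ of the center of the cube. The count is binomial with mean at least $cN\min(\Lambda\sigma_i,1)^d$, where $c$ does not depend on $\Lambda$.

By Chebyshev's inequality, a count falls below half its mean with probability at most four divided by the mean. Summing over the cubes and over all $i$ with $\sigma_i\ge\varepsilon h$ bounds the probability of any such failure by

$$C\big((\Lambda\varepsilon)^{-d}+N^{-1}\log N\big).$$

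This is at most $\eta$ for a large fixed $\Lambda$ and all large $N$.

Outside an event of probability $2\eta$, the following therefore holds at $x=X(\tau)$ for all $\tau\le\tau_N$. Each $Y_j$ with $j\in S_1$ contains at least $cN\sigma^d$ observations whose weights satisfy $\widetilde w_n\ge c$.

Use (A.4) with the constant $f_0=x$, and multiply it by $\sum\widetilde w_n$. In each $Y_j$, pick among these observations one that minimizes $|f|$, and apply (2.1) to the chosen nodes. We obtain

$$cN\sigma^d\|f\|^2\le\|\Xi\|\,\|f\|,\qquad\Xi=\sum_n\widetilde w_n\,(x^n-x)\,K(\cdot,y^n)\in\mathcal H^d.$$

Hence $|D-x|\le C\|\Xi\|/(N\sigma^d)$.

For deterministic $x$, the element $\Xi$ is a sum of $N$ i.i.d. terms. The function $u\mapsto ue^{-|u|^2/2\sigma^2}$ is odd, so the bound on $\nabla_xp_0$ gives $\|\mathbb E\,\Xi\|\le CN\sigma^{d+2}$. The bound on $p_0$ gives $\mathbb E\|\Xi-\mathbb E\,\Xi\|^2\le CN\sigma^{d+2}$. Both estimates are uniform in $x$. The path is independent of the data under $\mathbb Q$, so

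$$\mathbb E_{\mathbb Q}\int_{\tau_0}^{\tau_N}\frac{\|\Xi\|^2}{\sigma^2(N\sigma^d)^2}\,d\tau\le C\int_{\tau_0}^{\tau_N}\Big(\sigma^2+\frac1{N\sigma^d}\Big)d\tau\le C\big(e^{-2\tau_0}+\varepsilon^{-d}\big).$$

Markov's inequality completes the proof, since $\eta$ was arbitrary. ∎
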